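\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ALCQI}{\mathcal{ALCQI}}
\newcommand{\ALCQ}{\mathcal{ALCQ}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ptwo}{\mathsf{P}^2}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\src}{\mathrm{src}}

\begin{document}

\title{The Numbers That Satisfy an $\ALCQI$ Terminology, and the Spectra of Two-Variable Logic with Presburger Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Regard the numbers in an $\ALCQI$ terminology as parameters. The sets of parameter values that admit a model, a finite model, or a model of prescribed size are exactly the semilinear, the quantifier-free arithmetical, and the bounded Diophantine sets, respectively. The third result extends to two-variable logic with Presburger quantifiers and solves its spectrum problem: the spectra are exactly the bounded Diophantine sets of positive integers.
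\end{abstract}

\section{Motivation and Brief Introduction}

The \emph{algebraic method} treats qualified number restrictions by solving linear integer inequalities. Ding \cite{Ding} adapts it to the description logic $\ALCQI$. His cut formulae and fine-tuning separate a role from its inverse, after which the numbers occur only on the right-hand sides of the inequalities. The aim is reasoning that is insensitive to the numbers. Behind this aim lies a question that an ExpTime bound does not answer: \emph{if everything but the numbers is fixed, how does satisfiability depend on them?}

We answer it exactly for three kinds of models (Fig-1, Theorem~\ref{main}). Each row holds in both directions, so every set of the stated kind comes from a terminology.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}\hline
Models & Satisfying numbers & Typical set\\ \hline
arbitrary & semilinear sets & $q=2p$\\
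finite & quantifier-free sets & $q=p^2$\\
of prescribed size & bounded Diophantine sets & $p$ is composite\\ \hline
\end{tabular}

\smallskip
Fig-1. The dependence of $\ALCQI$ on its numbers
\end{center}

The first row confirms the algebraic method. The second shows that, over finite models, no translation that is uniform in the numbers can remove inverse roles. The third leads to Scholz's \emph{spectrum problem}, which asks for the possible sets of sizes of the finite models of a sentence. For two-variable logic with fixed counting thresholds the spectra are the semilinear sets \cite{KT}. We settle the problem for the undecidable logic in which counts may be added and compared, and show that the majority quantifier already gives all its spectra (Theorem~\ref{spectra}).

\begin{definition} \emph{\textbf{(Schemas)}}
Let $\vec p=(p_1,\dots,p_k)$ be parameters ranging over $\N$, and let $\|\vec p\|=\sum_i p_i$. A \emph{term} $t$ is an expression $c_0+\sum_i c_ip_i$ with $c_i\in\N$ written in binary. For concept names $A$, and role names or their inverses $R$, concepts are given by
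\[C,D:=\top\mid A\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\exists^{\le t}R.C\mid\exists^{\ge t}R.C .\]
We write $\exists^{=t}R.C$ for the conjunction of the last two. A \emph{schema} $\T$ is a finite set of inclusions $C\sqsubseteq D$. Each $\vec p\in\N^k$ turns it into an ordinary $\ALCQI$ Tbox $\T(\vec p)$. For a term $s$ we put
\begin{align*}
\Sat(\T)&=\{\vec p:\T(\vec p)\text{ has a model}\},\\
\Fin(\T)&=\{\vec p:\T(\vec p)\text{ has a finite model}\},\\
\Size(\T,s)&=\{\vec p:\T(\vec p)\text{ has a model with exactly }s(\vec p)\text{ elements}\}.
\end{align*}
\end{definition}

\begin{definition} \emph{\textbf{(Presburger Counting)}}
The logic $\Ptwo$ has the variables $x,y$, unary and binary predicates, equality and the Boolean connectives. For every Presburger-definable $Q\subseteq\N^{m+k}$ it has formulae $Qy\,(\varphi_1,\dots,\varphi_m)$, and likewise with $x$ bound. Such a formula says that $(n_1,\dots,n_m,\vec p)\in Q$, where $n_i$ is the number of $y$ satisfying $\varphi_i$. The \emph{spectrum} of a sentence without parameters is the set of sizes of its finite models.
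\end{definition}

Special cases are $\exists$, $\forall$, the \emph{majority quantifier} $\mathsf My\,\varphi$ (more than half of all elements satisfy $\varphi$), and the \emph{H\"artig quantifier} $\mathsf Iy\,(\varphi,\psi)$ (the two counts are equal).\footnote{One quantifier binds the same variable in all its arguments. So a count taken at $x$ cannot be compared with a count taken at $y$.}

A sentence is \emph{guarded} if it has the form $\forall x\,\psi(x)$ and every argument of a quantifier in $\psi$ has the form $R(x,y)\wedge\chi$ or $R(y,x)\wedge\chi$. The standard translation makes every schema a guarded sentence. The sets $\Fin$ and $\Size$ are defined for sentences as for schemas. For guarded sentences, $\Sat$ refers to \emph{locally finite} models, in which each element has finitely many neighbours. This agrees with the definition for schemas, since a satisfiable $\ALCQI$ Tbox has a locally finite model \cite{Tobies}.

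\begin{definition} \emph{\textbf{(Sets of Numbers)}}
A set $S\subseteq\N^k$ is
\begin{itemize}
\item \emph{semilinear} if it is definable in Presburger arithmetic;
\item \emph{quantifier-free} if it is a Boolean combination of inequalities $F(\vec p)\ge0$, with $F$ an integer polynomial, and congruences $p_i\equiv a\pmod m$, with $a,m$ constant;
\item \emph{bounded Diophantine} if, for some integer polynomial $F$ and constant $c$,
\[S=\{\vec p:\exists y_1,\dots,y_m\le(2+\|\vec p\|)^c\ \ F(\vec p,\vec y)=0\}.\]
\end{itemize}
\end{definition}

\section{Preliminaries and Notations}

\subsection{Arithmetic and Rounding}

The semilinear sets are effectively the Boolean combinations of linear inequalities and congruences, and also the finite unions of sets $\vec a+\N\vec b_1+\dots+\N\vec b_m$ \cite{GS}. In a bounded Diophantine definition, $F=0$ may be replaced by any quantifier-free condition. To see this, remove negations, add unknowns for slacks and quotients, and use products for $\vee$ and sums of squares for $\wedge$.

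So each of the three classes is contained in the next. Both inclusions are strict. The set $\{(p,p^2)\}$ is not semilinear. The set of squares is bounded Diophantine, whereas quantifier-free subsets of $\N$ are ultimately periodic.

We use standard facts on polyhedra from \cite{Schrijver}. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{lemma}\label{round} \textbf{\emph{(Rounding, Nash-Williams \cite{NW})}}
Given two laminar families of subsets of a finite set $Z$ and an integer $n\ge1$, there is $F\subseteq Z$ such that $\lfloor|X|/n\rfloor\le|F\cap X|\le\lceil|X|/n\rceil$ for every member $X$ of either family.
\end{lemma}

\subsection{Local Systems}

\begin{definition} \emph{\textbf{(Local Systems)}}
A \emph{system} $\Sigma$ has a finite set of \emph{types}, a finite set $E$ of \emph{colours} with an involution $e\mapsto\bar e$, a type $\src(e)$ for each colour, and a modulus $\mu\ge1$. Each type $\alpha$ has finitely many \emph{branches}. A branch is a condition on $d\in\N^E$ of the form
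\[\vec p\in\Pi,\qquad d\equiv r\pmod\mu,\qquad Ad\le b(\vec p).\]
Here $\Pi$ is semilinear, $A$ is an integer matrix, and $b$ is an affine map with integer coefficients. The inequalities force $d_e=0$ when $\src(e)\ne\alpha$. For a given $\vec p$, a \emph{profile} of $\alpha$ is a solution of one of its branches.

A \emph{$\Sigma$-graph} at $\vec p$ is a nonempty simple graph with a type on each vertex and a colour $\col(u,v)$ on each ordered pair of adjacent vertices, such that:
\begin{itemize}
\item $\col(v,u)=\overline{\col(u,v)}$, and $\src(\col(u,v))$ is the type of $u$;
\item the vector $\deg(u)=(|\{v:\col(u,v)=e\}|)_{e\in E}$ is a profile of the type of $u$.
\end{itemize}
It is \emph{complete} if any two distinct vertices are adjacent.
\end{definition}

\begin{lemma}\label{nf} \textbf{\emph{(Normal Form)}}
From a sentence $\varphi$ one can compute systems with the following properties, for all $\vec p$.
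\begin{enumerate}
\item If $\varphi$ is any $\Ptwo$ sentence: $\varphi$ has a model on a finite set $\Delta$ iff there is a complete $\Sigma$-graph on $\Delta$.
\item If $\varphi$ is guarded: $\varphi$ has a locally finite model on a set $\Delta$ iff there is a $\Sigma$-graph on $\Delta$. For a schema, this system is computed in exponential time, with $\mu=1$ and $\Pi=\N^k$ throughout.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\varphi=\forall x\,\psi$ and that each quantifier of $\psi$ is a single linear inequality or congruence. Working from the inside out, name each quantified subformula by a fresh unary predicate. This gives a sentence $\forall x\,\theta(x)$ and definitions $\forall x\,(P_i(x)\leftrightarrow Q_iy\,(\chi_{i1},\chi_{i2},\dots))$, where $\theta$ and the $\chi_{ij}$ have no quantifiers.

The types are the atomic one-variable types that satisfy $\theta$. The colours are the atomic types of pairs of distinct elements whose components have such types. The involution exchanges the components, and $\src$ gives the type of the first.

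The number of $y$ with $\chi_{ij}(u,y)$ is the sum of $\deg_e(u)$ over the colours $e$ satisfying $\chi_{ij}$, plus one if $\chi_{ij}(u,u)$ holds. The type of $u$ decides $\chi_{ij}(u,u)$ and all $P_i(u)$. So for each type the definitions become a conjunction of linear inequalities, congruences and negated congruences in $\deg(u)$ and $\vec p$. Let $\mu$ be a common modulus and make one branch for each residue vector $r$. Once $r$ is fixed, the congruences concern $\vec p$ alone and define $\Pi$. This proves (1).

For (2), discard the colours in which no binary predicate links the two elements. They satisfy no guard, and they are represented by the non-adjacent pairs. A schema needs no quantifier elimination and no congruences, and it has exponentially many types and colours. \qed
\end{proof}

\subsection{Corners of a Branch}

The solutions of a branch vary with $\vec p$, but their convex hull has a description of fixed size.

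\begin{lemma}\label{corner} \textbf{\emph{(Corners)}}
For each branch $\beta$ one can compute a finite set $V_\beta$ of rational affine maps and a finite set $W_\beta\subseteq\N^E$ such that, for all $\vec p$:
\begin{enumerate}
\item adding a member of $W_\beta$ to a solution of $\beta$ gives a solution;
\item every solution is a convex combination of those $v(\vec p)$, $v\in V_\beta$, that are solutions, plus a non-negative combination of $W_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
After substituting $d=r+\mu x$, it suffices to treat the integer points of a system $Ax\le b(\vec p)$ that includes $x\ge0$. If there are any, their convex hull is a pointed polyhedron with recession cone $\{x:Ax\le0\}$ \cite[Sect.~16.2]{Schrijver}. Take integer generators of this cone for $W_\beta$.

For each set $I$ of rows of $A$ of rank less than $|E|$, fix a nonzero integer vector $g_I$ orthogonal to these rows. Choose $K\ge1$ larger than the absolute values of all entries of all $Ag_I$. Let $x$ be a vertex of the hull, and let $I$ be the set of rows whose slack at $x$ is below $K$. If $I$ had rank less than $|E|$, both $x+g_I$ and $x-g_I$ would be solutions, which is impossible for a vertex. Hence $x=A_J^{-1}(b_J(\vec p)-\sigma)$ for an invertible submatrix $A_J$ and some $\sigma\in\{0,\dots,K-1\}^J$. These finitely many expressions form $V_\beta$. \qed
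\end{proof}

\section{The Numerical Tests for $\ALCQI$}

Fix a system $\Sigma$. We give one test for each kind of model. The unknowns of a test do not depend on $\vec p$.

\medskip\hrule\smallskip
\noindent\textbf{Tree test.} There is a set $E'\subseteq E$, closed under the involution, such that
\begin{description}
\item[(T1)] some type has a profile that vanishes outside $E'$;
\item[(T2)] for each $e\in E'$, the type $\src(e)$ has a profile $d^e$ that vanishes outside $E'$ and has $d^e_e\ge1$.
\end{description}

\noindent\textbf{Cone test.} There are reals $z_{\beta v},z'_{\beta w}\ge0$, for all branches $\beta$ and all $v\in V_\beta$, $w\in W_\beta$, such that
\begin{description}
\item[(C1)] some $z_{\beta v}$ is positive, and $z_{\beta v}>0$ only if $v(\vec p)$ solves $\beta$;
\item[(C2)] $z'_{\beta w}>0$ only if $z_{\beta v}>0$ for some $v$;
\item[(C3)] the vector $D=\sum z_{\beta v}\,v(\vec p)+\sum z'_{\beta w}\,w$ has $D_e=D_{\bar e}$ for all $e$.
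\end{description}

\noindent\textbf{Outline test of order $\rho$ for size $n$.} There are types $\alpha_i$, profiles $d_i$ of $\alpha_i$, and integers $n_i\ge1$, $m_{ije}\ge0$, for $1\le i,j\le\rho$ and $e\in E$, such that $\sum_in_i=n$ and
\begin{description}
\item[(O1)] $m_{ije}=m_{ji\bar e}$, and $m_{iie}$ is even if $e=\bar e$;
\item[(O2)] $\sum_em_{ije}=n_in_j$ for $i\ne j$, and $\sum_em_{iie}=n_i(n_i-1)$;
\item[(O3)] $\sum_jm_{ije}=n_id_{ie}$.
\end{description}
\hrule
\begin{center}Fig-2. The three tests\end{center}

In the tree test the parameters stay on the right-hand sides. In the cone test they multiply real unknowns. In the outline test integer unknowns multiply each other.

\section{Correctness}

\subsection{Completeness}

We first show that a model makes its test succeed. The main point is to bound the order of the outline independently of $n$ and $\vec p$.

\begin{lemma}\label{balance} \textbf{\emph{(Balancing)}}
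One can compute from $\Sigma$ a number $\rho_0$ with the following property. For every $\vec p$, if there is a complete $\Sigma$-graph on $n$ vertices, then there is one with at most $\rho_0$ distinct pairs of a type and a degree vector.
\end{lemma}

\begin{proof}
Let $\Lambda$ consist of the coordinate forms on $\mathbb Z^E$ and the rows of the matrices of all branches. For $t\in\N^{E\times E}$ put
\[g(t)=\sum_{a,b\in E}t_{ab}(\mathbf 1_b-\mathbf 1_a),\]
where $\mathbf 1_a$ is the unit vector of $a$. For each choice of signs $\sigma\in\{1,-1\}^\Lambda$ let
\[M_\sigma=\{t\in\N^{E\times E}: g(t)\equiv0\ (\mathrm{mod}\ \mu),\ \ \sigma_\lambda\lambda(g(t))\ge0\text{ for all }\lambda\in\Lambda\}.\]
This monoid is the intersection of a lattice with a pointed rational cone, so it has a computable finite generating set \cite[Sect.~16.4]{Schrijver}. Let $K$ bound the absolute values of the entries of $g(f)$, over all generators $f$ of all $M_\sigma$.

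Take a complete $\Sigma$-graph and assign to each vertex a branch of its type that its degree solves. Among the complete $\Sigma$-graphs that respect this assignment, choose one that minimises $\Phi=\sum_u\sum_e\deg_e(u)^2$. We claim that the degrees of two vertices with the same branch differ by at most $K$ in each coordinate. Then $\rho_0$ can be taken to be $(K+1)^{|E|}$ times the number of branches.

Suppose that $u,v$ have the same branch, and that $D=\deg(v)-\deg(u)$ has $|D_e|>K$. Make one \emph{item} for each vertex $w\ne u,v$, with label $(\col(u,w),\col(v,w))$. Add a special item with label $(\col(u,v),\col(v,u))$. If $t$ counts the labels, then $g(t)=D$. Since $D\equiv0\pmod\mu$, we have $t\in M_\sigma$ for some $\sigma$.

Write $t$ as a sum of generators. One of them, say $f$, has $g(f)_e\ne0$. The remainder $t-f$ lies in $M_\sigma$, and $g(t-f)_e\ne0$ because $|D_e|>K$. Split the items into two sets with label counts $f$ and $t-f$. Let $W$ be the set without the special item, and let $\gamma$ be the value of $g$ on its label count. Then
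\begin{equation}\label{signs}
\gamma\equiv0\ (\mathrm{mod}\ \mu),\qquad\lambda(\gamma)\,\lambda(D-\gamma)\ge0\ \ (\lambda\in\Lambda),\qquad\gamma_e(D_e-\gamma_e)>0 .
\end{equation}

For every $w\in W$, exchange $\col(u,w)$ with $\col(v,w)$, and $\col(w,u)$ with $\col(w,v)$. The sources remain correct, since $u$ and $v$ have the same type. The degrees of $u$ and $v$ become $\deg(u)+\gamma$ and $\deg(v)-\gamma$, and no other degree changes.

By (\ref{signs}), the two new degrees have the old residues, and each $\lambda\in\Lambda$ takes values on them between $\lambda(\deg(u))$ and $\lambda(\deg(v))$. So both solve the common branch. But $\Phi$ changes by $-2\sum_a\gamma_a(D_a-\gamma_a)$, which is negative by (\ref{signs}). This contradicts minimality. \qed
\end{proof}

\begin{lemma}\label{complete} \textbf{\emph{(Completeness)}} For every $\vec p$:
\begin{enumerate}
\item if there is a $\Sigma$-graph, the tree test succeeds;
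\item if there is a finite $\Sigma$-graph, the cone test succeeds;
\item if there is a complete $\Sigma$-graph on $n$ vertices, the outline test for size $n$ succeeds with some order $\rho\le\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $E'$ be the set of colours that occur, and use degrees of suitable vertices as profiles.

(2) Decompose each degree by Lemma~\ref{corner} and add up the coefficients. Then (C1) and (C2) hold. The entry $D_e$ counts the ordered pairs of colour $e$, which gives (C3).

(3) Take the graph of Lemma~\ref{balance} and group its vertices by type and degree. Let $n_i$ be the size of group $i$. Let $m_{ije}$ count the ordered pairs of colour $e$ from group $i$ to group $j$. Conditions (O1)--(O3) follow by counting these pairs. \qed
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{sound} \textbf{\emph{(Soundness)}}
The converses of the three statements of Lemma~\ref{complete} hold.
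\end{lemma}

\begin{proof}
(1) Build a tree from the top down. The root takes the profile $d$ of (T1) and gets $d_e$ children along colour $e$. A child reached along $e$ takes the type $\src(\bar e)$ and the profile $d^{\bar e}$. The edge to its parent already has colour $\bar e$, so it gets children according to $d^{\bar e}-\mathbf 1_{\bar e}$. This subtraction is the fine-tuning of \cite{Ding}.

\smallskip
(2) Fix which unknowns are positive. The remaining conditions are homogeneous linear equations with rational coefficients, so there is a solution in even integers. Create $z_{\beta v}$ vertices with branch $\beta$ and profile $v(\vec p)$. For each branch in use, add $\sum_wz'_{\beta w}w$ to the profile of one of its vertices. By Lemma~\ref{corner}, the result is still a profile.

Give each vertex as many half-edges of each colour as its profile prescribes. There are $D_e$ half-edges of colour $e$, and $D_e=D_{\bar e}$ is even. So they can be paired, $e$ with $\bar e$, into a multigraph.

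Number its edges $1,\dots,m$ and orient them. Replace each vertex $u$ by copies $(u,a)$, for $a\in\mathbb Z/(2m+1)$. If edge $j$ leads from $u$ to $v$, join $(u,a)$ to $(v,a+j)$ for every $a$, with the same colours. Each copy has the degree of its original. The residues $\pm1,\dots,\pm m$ are distinct and nonzero, so there are no loops or parallel edges.

\smallskip
(3) Consider multigraphs with loops in which the two ends of each edge have colours of the form $e,\bar e$. Each vertex $i$ carries a weight $n_i\ge1$, a type, and a profile $d_i$ of that type. Call such a multigraph \emph{proportional} if
\begin{itemize}
\item distinct vertices $i,j$ are joined by $n_in_j$ edges, and $i$ has $\binom{n_i}2$ loops;
\item exactly $n_id_{ie}$ ends of colour $e$ lie at $i$.
\end{itemize}
An outline gives a proportional multigraph of total weight $n$: put $m_{ije}$ ends of colour $e$ at $i$, directed towards $j$, and pair them by (O1). A proportional multigraph whose weights are all $1$ is a complete $\Sigma$-graph. It therefore suffices to split a vertex $i$ of weight $n_i\ge2$ into vertices of weights $1$ and $n_i-1$, keeping proportionality.

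Define two laminar families on the ends at $i$. The first groups them by colour. The second groups them by the vertex at the opposite end, and also contains the pair of ends of each loop. Lemma~\ref{round}, with divisor $n_i$, gives a set $F$ that contains
\begin{itemize}
\item exactly $d_{ie}$ ends of each colour $e$;
\item exactly $n_j$ ends of edges to each $j\ne i$;
\item exactly $n_i-1$ ends of loops, and at most one end of each loop.
\end{itemize}
Move the ends in $F$ to a new vertex of weight $1$ with the type and profile of $i$, and lower the weight of $i$ by one. The new vertex has no loop, $n_j$ edges to $j$, and $n_i-1$ edges to $i$. The vertex $i$ keeps $(n_i-1)n_j$ edges to $j$, $\binom{n_i}2-(n_i-1)=\binom{n_i-1}2$ loops, and $(n_i-1)d_{ie}$ ends of colour $e$. So the result is proportional. \qed
\end{proof}

\begin{lemma}\label{upper} \textbf{\emph{(Definability)}}
For a guarded sentence $\varphi$, the set $\Sat(\varphi)$ is semilinear and $\Fin(\varphi)$ is quantifier-free. For any $\Ptwo$ sentence $\varphi$ and term $s$, the set $\Size(\varphi,s)$ is bounded Diophantine. The definitions are computable.
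\end{lemma}

\begin{proof}
By Lemmas~\ref{nf}, \ref{complete} and~\ref{sound}, the three sets are defined by the three tests. The tree test is a Presburger formula in $\vec p$.

For the cone test, partition $\N^k$ into finitely many semilinear pieces according to which $v(\vec p)$ solve their branches. On each piece the test is a first-order formula in $\vec p$ over the ordered field of reals. By the Tarski--Seidenberg theorem it is effectively a Boolean combination of polynomial inequalities.

For the outline test, take the disjunction over all orders $\rho\le\rho_0$ and all choices of types. Each disjunct is a quantifier-free condition on $\vec p$ and on finitely many unknowns, and all unknowns are at most $s(\vec p)^2$. \qed
\end{proof}

\section{Expressiveness}

We now realise every set of each class by an $\ALCQI$ schema.

\subsection{Arbitrary and Finite Models}

A \emph{gadget} is a pair $(\T,G)$ of a schema and a concept, where every inclusion of $\T$ holds at any element that occurs in no concept name and no role. It \emph{accepts} $\vec p$ if $G$ is nonempty in a finite model of $\T(\vec p)$. Adding $\top\sqsubseteq\exists^{\ge1}U.G$, with $U$ fresh, gives a schema whose set $\Fin$ is the accepted set.

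For gadgets with disjoint signatures, $(\T_1\cup\T_2,G_1\sqcup G_2)$ accepts the union, because the symbols of the unused gadget can be left empty. Likewise $(\T_1\cup\T_2,G_1\sqcap G_2)$ accepts the intersection: take two disjoint models and identify an element of $G_1$ with an element of $G_2$.

\begin{lemma}\label{lin} \textbf{\emph{(Semilinear Sets)}}
Every semilinear set $S$ is accepted by a gadget, and $S=\Sat(\T)=\Fin(\T)$ for a schema $\T$ without inverse roles.
\end{lemma}

\begin{proof}
Represent unknowns $x_j$ as the numbers of $R$-successors in concept names $X_j$, declared pairwise disjoint. An equation $x_{j_1}+\dots+x_{j_m}=t$ in distinct unknowns is then the concept $\exists^{=t}R.(X_{j_1}\sqcup\dots\sqcup X_{j_m})$. To say that two such sums are equal and at most $p_i$, take a fresh unknown $z$ and write
\begin{equation}\label{slack}
\sum_{j\in J}x_j+z=p_i,\qquad\sum_{j\in J'}x_j+z=p_i .
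\end{equation}
Consider the equations $\vec p=\vec a+\sum_jx_j\vec b_j$, with all $\vec b_j\ne0$. They imply $x_j\le p_i$ for any coordinate $i$ in which $\vec b_j$ is nonzero. So (\ref{slack}) provides as many copies of $x_j$ as needed. With further unknowns set equal to the entries of $\vec a$, each equation becomes a sum of distinct unknowns equal to a parameter.

Let $G$ be the disjunction of the resulting concepts over the linear parts of $S$. An element of $G$ in any model shows $\vec p\in S$. Conversely, $\vec p\in S$ gives a finite model consisting of such an element and its successors. \qed
\end{proof}

\begin{lemma}\label{poly} \textbf{\emph{(Quantifier-Free Sets)}}
Every quantifier-free set is $\Fin(\T)$ for some schema $\T$.
\end{lemma}

\begin{proof}
Congruences and their negations are covered by Lemma~\ref{lin}. A negated inequality over the integers is again an inequality. So it remains to give a gadget for $F_1(\vec p)\le F_2(\vec p)$, where $F_1,F_2$ have coefficients in $\N$.

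With a fresh role $R$, the inclusions
\[Y\sqsubseteq\exists^{=t}R.Z,\qquad Z\sqsubseteq\exists^{=1}R^-.Y\]
force $|Z|=t\,|Y|$. Start from a concept name $X$. Chains of these inclusions give, for each monomial $M$ of $F_1$ or $F_2$ with its coefficient, a concept name of size $M(\vec p)\,|X|$. Declare these names disjoint, and let $X_i$ be the union of those belonging to $F_i$. With one more fresh role, add
\[X_1\sqsubseteq\exists^{\ge1}R.X_2,\qquad X_2\sqsubseteq\exists^{\le1}R^-.X_1 ,\]
and let $G=X$.

In a finite model with $X$ nonempty we get $F_1(\vec p)|X|\le F_2(\vec p)|X|$, and $|X|$ cancels. Conversely, if $F_1(\vec p)\le F_2(\vec p)$, take $|X|=1$, use fresh elements at every step of every chain, and map $X_1$ injectively into $X_2$. \qed
\end{proof}

\subsection{Models of Prescribed Size}

Put $h=1+\|\vec p\|$. Our models will have only $2h$ elements, so we first shrink the witnesses.

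\begin{lemma}\label{digits} \textbf{\emph{(Small Witnesses)}}
For each bounded Diophantine set $S$ one can compute a finite set $\Gamma$ of equations of the forms $z=1$, $z=p_i$, $x+y=z$, $xy=z$ with two properties. If $\Gamma$ is solvable in $\N$, then $\vec p\in S$. If $\vec p\in S$ and $h$ exceeds a computable constant, then $\Gamma$ has a solution with all values at most $h$.
\end{lemma}

\begin{proof}
Write the bounds in the definition of $S$ as equations with slack unknowns, move negative terms to the other side, and name all subterms. This gives equations $\Gamma_0$ of the required forms that are solvable iff $\vec p\in S$. Their solutions are bounded by $(h+1)^c$ for some constant $c\ge1$.

Let $\ell=4c$, take a new unknown $b$, and replace each unknown $x$ by $\sum_{i\le\ell}x_ib^i$. Digits with other indices are read as $0$. Each equation of $\Gamma_0$ takes the form $\sum_{i\le2\ell}a_ib^i=\sum_{i\le2\ell}z_ib^i$. Here $a_i=x_i+y_i$, or $a_i=\sum_jx_jy_{i-j}$, or else $a_0$ is $1$ or a parameter and the other $a_i$ vanish. Replace this equation by
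\[a_i+\kappa_i=z_i+b\,\kappa_{i+1}\quad(0\le i\le2\ell),\qquad\kappa_0=\kappa_{2\ell+1}=0,\]
with fresh carries $\kappa_i$. Naming all subterms once more gives $\Gamma$. Multiplying the $i$-th equation by $b^i$ and summing recovers the replaced equation, which proves the first property.

For the second, take $b=\lfloor h^{1/3}\rfloor$. For large $h$ we have $b\ge2$, $b^{\ell+1}>(h+1)^c$ and $(\ell+1)b^2\le h$. Use the base-$b$ digits of a solution of $\Gamma_0$ and the usual carries. For sums and products, $a_i\le(\ell+1)(b-1)^2$. Induction then gives $\kappa_i\le(\ell+1)b$ and $a_i+\kappa_i\le(\ell+1)b^2\le h$. In the remaining case, $a_i+\kappa_i\le a_0\le h$. So all subterms are at most $h$. \qed
\end{proof}

\begin{lemma}\label{dio} \textbf{\emph{(Bounded Diophantine Sets)}}
Every bounded Diophantine set $S$ is $\Size(\T,2h)$ for some schema $\T$.
\end{lemma}

\begin{proof}
We translate $\Gamma$ into a schema $\T_\Gamma$. It contains
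\[\top\sqsubseteq\exists^{=h}U.H\sqcap\exists^{=h}U.\neg H .\]
In a model with $2h$ elements, this says that $|H|=h$ and that $U$ links all pairs. Each unknown $x$ becomes a concept name $X$ with $X\sqsubseteq H$.

Write $C\approx D$ for the inclusions $C\sqsubseteq\exists^{=1}R.D$ and $D\sqsubseteq\exists^{=1}R^-.C$ with a fresh $R$. They can be satisfied exactly when $|C|=|D|$. The equations are translated as follows, with $B,Z',R$ fresh each time.
\begin{itemize}
\item $z=t$, where $t$ is $1$ or $p_i$: \ $\top\sqsubseteq\exists^{=t}U.Z$.
\item $x+y=z$: \ $X\approx Z\sqcap B$ and $Y\approx Z\sqcap\neg B$.
\item $xy=z$: \ $Z'\sqsubseteq\neg H$, \ $Z\approx Z'$, \ $Z'\sqsubseteq\exists^{=1}R^-.X$, and
\[X\sqsubseteq\exists^{=h}R.H\ \sqcap\ \exists^{=h}R.\bigl(Z'\sqcup(H\sqcap\neg Y)\bigr).\]
\end{itemize}
In the last case each element of $X$ is linked to all of $H$. It therefore has $h-(h-|Y|)=|Y|$ successors in $Z'$, and $|Z'|=|X|\,|Y|$. So a model with $2h$ elements solves $\Gamma$.

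Conversely, given a solution with values at most $h$, choose subsets of $H$ of these sizes. For a product, choose $Z'$ outside $H$, cut it into $x$ blocks of size $y$, and link each element of $X$ to $H$ and to its own block.

Thus $\Size(\T_\Gamma,2h)$ is $S$ minus a finite set. Write $\T_\Gamma$ as one inclusion $\top\sqsubseteq G$. For each $\vec q\in S$ below the threshold of Lemma~\ref{digits}, add a disjunct to $G$: the conjunction over $i$ of $\exists^{=p_i}R_i.\top\sqcap\exists^{=q_i}R_i.\top$, with fresh roles $R_i$. This disjunct is empty if $\vec p\ne\vec q$, and it can be made to hold at all $2h$ elements if $\vec p=\vec q$. \qed
\end{proof}

Lemmas~\ref{upper}, \ref{lin}, \ref{poly} and~\ref{dio} give the first main result.

\begin{theorem}\label{main}
Let $S\subseteq\N^k$.
\begin{enumerate}
\item $S=\Sat(\T)$ for some $\ALCQI$ schema $\T$ iff $S$ is semilinear.
\item $S=\Fin(\T)$ for some $\ALCQI$ schema $\T$ iff $S$ is quantifier-free.
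\item $S=\Size(\T,s)$ for some $\ALCQI$ schema $\T$ and term $s$ iff $S$ is bounded Diophantine.
\end{enumerate}
Parts (1) and (2) also hold for guarded $\Ptwo$ sentences, and part (3) for arbitrary $\Ptwo$ sentences. All translations are effective.
\end{theorem}

\subsection{Spectra}

Let $\mathrm{FO}^2$ be two-variable first-order logic with equality.

\begin{theorem}\label{spectra}
For a set $S$ of positive integers the following are equivalent:
\begin{enumerate}
\item $S$ is bounded Diophantine;
\item $S$ is the spectrum of a $\Ptwo$ sentence;
\item $S$ is the spectrum of a sentence of $\mathrm{FO}^2$ with the quantifier $\mathsf I$;
\item $S$ is the spectrum of a sentence of $\mathrm{FO}^2$ with the quantifier $\mathsf M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (3) and (4) implies (2). The spectrum of $\varphi$ is $\Size(\varphi,p_1)$, so (2) implies (1).

Assume (1). For $\varepsilon\in\{0,1\}$, take the schema $\T_\Gamma$ of Lemma~\ref{dio} for the set $\{p:2(p+1)+\varepsilon\in S\}$, so that $h=p+1$. We express it in a domain of size $n$, relative to a predicate $D$ that omits exactly $\varepsilon$ elements and contains all concept names. Note that $\mathrm{FO}^2$ can say that a definable set is empty or a singleton. In particular it can designate one element of $H$ and one of $D\setminus H$.

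Let $\mathsf{Half}\,y\,\varphi$ say that exactly half of the elements of $D$ satisfy $\varphi$. Read $U$ as true and $\exists^{=h}$ as $\mathsf{Half}$. The inclusion $\top\sqsubseteq\exists^{=p}U.Z$ says that $H\setminus Z$ is a singleton. Every restriction $\exists^{=1}$ counts a set that lies in $H$ or in $D\setminus H$. Add to this set all non-designated elements of the other half, and apply $\mathsf{Half}$. So $\mathsf{Half}$ is the only counting that is needed.

With $\mathsf I$, it is $\mathsf Iy\,(D\wedge\varphi,D\wedge\neg\varphi)$. With $\mathsf M$, it is
\[\neg\mathsf My\,(D\wedge\varphi)\wedge\neg\mathsf My\,(D\wedge\neg\varphi),\]
provided that $n\equiv\varepsilon\pmod2$. For $\varepsilon=0$, the instance $\varphi=H(y)$ already forces $n$ to be even. For $\varepsilon=1$, add $\mathsf My\,(H\vee\neg D)\wedge\mathsf My\,\neg H$. This says $n-2<2|H|<n$, that is, $n=2|H|+1$.

The disjunction of the sentences for $\varepsilon=0,1$ has as its spectrum $S$ minus a finite set. Each missing size $m$ is restored by a further disjunct saying that $m$ singletons partition the domain. \qed
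\end{proof}

\section{Complexity}

For a fixed schema and numbers in binary, Theorem~\ref{main} makes satisfiability decidable in linear time and finite satisfiability in polynomial time. It also gives limits that need no complexity assumption.

\begin{corollary} \textbf{\emph{(Limits of the Algebraic Method)}}
\begin{enumerate}
\item There is a schema $\T$ such that $\Fin(\T)\ne\Sat(\T')$ for every schema $\T'$, and $\Fin(\T)\ne\Fin(\T')$ for every schema $\T'$ without inverse roles.
\item There is a schema with one parameter $p$ for which a set $\Size(\T,s)$ is not defined by the feasibility of finitely many integer linear programs, even with coefficients that are polynomials in $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), let $\Fin(\T)=\{(p,p^2)\}$. This set is not semilinear, and $\ALCQ$ has the finite model property. For (2), take the squares. The values of $p$ for which such a program is feasible form an ultimately periodic set \cite[Theorem~1.15]{BGW}, and Boolean combinations preserve this property. \qed
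\end{proof}

Asser's problem asks whether spectra are closed under complement. A set is \emph{rudimentary} if it is definable in arithmetic with polynomially bounded quantifiers of both kinds.

\begin{corollary} \textbf{\emph{(Complements)}}
The spectra of $\Ptwo$ are closed under complement in the positive integers iff every rudimentary set is bounded Diophantine. If they are, then $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{spectra} and Cantor pairing, the spectra are closed under complement iff the bounded Diophantine sets of all arities are. These sets are rudimentary, and they are closed under union, intersection and bounded existential quantification. This gives the equivalence. In binary they lie in NP, and they include the NP-complete set of triples $(a,b,c)$ for which $ax^2+by=c$ is solvable in $\N$ \cite{MA}. \qed
\end{proof}

Theorem~\ref{spectra} depends on the linearity of the quantifiers.

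\begin{proposition} \textbf{\emph{(Nonlinear Quantifiers)}}
If quantifiers may be polynomial inequalities between counts, then some spectrum is NExpTime-hard in binary. It is therefore not in NP, and not bounded Diophantine.
\end{proposition}

\begin{proof}
By padding, there are an NExpTime-hard set $X$ of integers $m\ge2$, a constant $c\ge2$, and a nondeterministic one-tape machine that halts on $1^m$ in fewer than $w=m^c$ steps and accepts iff $m\in X$. Put $a=w^2$. Our sentence has unary predicates of sizes $m\ge2$, $w$ and $a$, the last one called $A$. It requires the domain to have $a^3$ elements.

It says that $R_0$ is a tournament on $A$. Let $d(x)$ be the out-degree of $x$. Along a second relation, each $x\in A$ has $d(x)^2$ successors in a set $Z$, and each element of $Z$ has one predecessor in $A$. Finally, $6|Z|=(a-1)a(2a-1)$. Hence $\sum_xd(x)^2=\sum_{i<a}i^2$. The number of cyclic triples, $\binom a3-\sum_x\binom{d(x)}2$, is then the same as in a transitive tournament, namely zero. So $d$ enumerates $A$ as $0,\dots,a-1$.

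For $j\in\{1,w-1,w\}$, require a relation $R_j$ on $A$ with out-degrees $\max(0,d(x)-j)$ and in-degrees $\max(0,a-1-j-d(y))$. The relation $d(y)<d(x)-j$ has these degrees. It is also the only relation $R$ that maximises $\sum_{(x,y)\in R}(d(x)-d(y)-j-\frac12)$, a sum that depends on the degrees of $R$ alone. So $R_j$ is this relation.

Now $d(x)=d(y)+1$ and $d(x)=d(y)+w$ are definable without quantifiers, and $A$ can be read as a $w\times w$ table. The first row is $d(x)<w$, the input cells are $d(x)<m$, and a unary predicate copied from row to row marks the first column. The usual two-variable conditions say that the table is an accepting run on $1^m$. The spectrum is $\{m^{6c}:m\in X\}$. The last claim follows from the nondeterministic time hierarchy theorem. \qed
\end{proof}

Finally, we ask whether suitable numbers exist at all.

\begin{theorem}
Given an $\ALCQI$ schema $\T$, deciding $\Sat(\T)\ne\emptyset$ is NExpTime-complete. Hardness holds with one parameter and without inverse roles. Deciding $\Fin(\T)\ne\emptyset$ is undecidable in general, and decidable for one parameter.
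\end{theorem}

\begin{proof}
By Lemma~\ref{poly}, Hilbert's tenth problem \cite{Mat} reduces to $\Fin(\T)\ne\emptyset$. For one parameter, $\Fin(\T)$ is effectively ultimately periodic.

With a $0/1$ unknown for each colour, the tree test of a schema is an existential Presburger formula of exponential size. Satisfiability of existential Presburger formulae is in NP \cite{Schrijver}, which gives the upper bound.

For hardness we reduce 3-colourability of a graph on $\{0,\dots,2^n-1\}$ given by a circuit \cite{PY}. Say that an odd prime $q$ \emph{names} the vertex $a$ if $q\equiv2a+1\pmod{2^{n+1}}$. By Linnik's theorem \cite{Linnik}, every residue class coprime to $m$ contains a prime of size $m^{O(1)}$. So every vertex has a name below $2^\ell$, for some $\ell=O(n)$.

The schema uses the standard $\mathcal{ALC}$ axioms for a binary tree of depth $2\ell$, whose leaves carry all pairs $(q,q')$ of $\ell$-bit numbers in concept names. With one concept name per gate, it evaluates at each leaf a circuit that checks whether $q,q'$ are odd primes naming adjacent vertices. This circuit can be built in polynomial time \cite{AKS}.

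Where the check succeeds, the schema demands $p\bmod q=c$ and $p\bmod q'=c'$ for some distinct $c,c'\in\{0,1,2\}$. Let $b_1,\dots,b_\ell$ be the bits of $q$, most significant first. Then $p\bmod q=c$ iff the equations
\[z_0=0,\qquad z'_{i-1}=z_{i-1},\qquad z_i=z_{i-1}+z'_{i-1}+b_ix,\qquad u=c,\qquad z_\ell+u=p\]
are solvable, where $1\le i\le\ell$. All values are then at most $p$. So (\ref{slack}) expresses the equations as restrictions on a fresh role at the leaf, with a case distinction on each $b_i$. The same is done for $q'$. The schema has polynomial size.

If it has a model at $p$, choose a name $q<2^\ell$ for each non-isolated vertex and give the vertex the colour $p\bmod q$. This colouring is proper. Conversely, given a proper colouring, the Chinese remainder theorem yields $p$ such that $p\bmod q$ is the colour of the vertex named by $q$, for all odd primes $q<2^\ell$. For this $p$ the tree extends to a model. \qed
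\end{proof}

\section{Summary and Related Work}

The algebraic method goes back to \cite{OK,HTM}, and \cite{Ding} was our starting point. ExpTime bounds for $\ALCQI$ with binary numbers are proved in \cite{Tobies} for arbitrary models and in \cite{LST} for finite models. The tree test restates what such procedures do, so the semilinearity of $\Sat$ is implicit in them. Deciding finite satisfiability by counting equations, scaling and copying comes from \cite{Calvanese,LST,PH}; see \cite{BLT} for guarded Presburger quantifiers. In those works the numbers are fixed. Lemma~\ref{corner}, a proximity argument of a familiar kind \cite[Chap.~17]{Schrijver}, lets us keep them symbolic. Baader and Sattler \cite{BS} study number variables that are bound inside concepts. Our parameters are global.

Jones and Selman \cite{JS} characterised the first-order spectra by nondeterministic exponential time. Kopczy\'nski and Tan \cite{KT} proved semilinearity for two variables with fixed thresholds, and \cite{BKT} extends this to ultimately periodic counting. With Presburger quantifiers, even the vectors of type cardinalities of a guarded sentence need not form a semilinear set; see the discussion in \cite{BLPT}, which proves decidability when local and global counts are not mixed. Bednarczyk, Or{\l}owska, Pacanowska and Tan \cite{BOPT} reduce Hilbert's tenth problem to two-variable logic with percentage quantifiers. Multiplying by means of ``exactly half'', as in Lemma~\ref{dio} and Theorem~\ref{spectra}, is their idea. Theorem~\ref{spectra} adds exact control of the size, and the converse: every spectrum is bounded Diophantine. We know of no earlier characterisation of these spectra.

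Bounded Diophantine definitions were studied by Adleman and Manders \cite{AM}. Lemma~\ref{balance} combines edge swapping with sign-compatible decomposition in the style of Graver \cite{Graver}. The splitting in Lemma~\ref{sound}(3) is the amalgamation method of Hilton \cite{Hilton} and Nash-Williams \cite{NW}. Storing exponentially many choices in the residues of one number is a known device; see for example \cite{Haase}.

In summary, we have determined (1) the sets of numbers that satisfy an $\ALCQI$ terminology in arbitrary models, in finite models and in models of prescribed size, (2) the spectra of two-variable logic with Presburger, H\"artig or majority quantifiers, and (3) the complexity of deciding whether satisfying numbers exist, for arbitrary and for finite models. We have not tried to optimise the size of the arithmetical definitions.

\begin{thebibliography}{99}
\bibitem{AM} L. Adleman, K. Manders. Diophantine complexity. \emph{FOCS}, 1976.
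\bibitem{AKS} M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. \emph{Ann. of Math.} 160, 2004.
\bibitem{BS} F. Baader, U. Sattler. Expressive number restrictions in description logics. \emph{J. Logic Comput.} 9, 1999.
\bibitem{BOPT} B. Bednarczyk, M. Or{\l}owska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. \emph{FSTTCS}, 2021.
\bibitem{BKT} M. Benedikt, E. V. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. \emph{ICALP}, 2020.
\bibitem{BLPT} M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.
\bibitem{BLT} M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574, 2025.
\bibitem{BGW} T. Bogart, J. Goodrick, K. Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. \emph{Discrete Analysis}, 2017.
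\bibitem{Calvanese} D. Calvanese. Finite model reasoning in description logics. \emph{KR}, 1996.
\bibitem{Ding} Y. Ding. An ExpTime procedure for description logic $\ALCQI$ (draft). arXiv:cs/0703051, 2007.
\bibitem{GS} S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 1966.
\bibitem{Graver} J. Graver. On the foundations of linear and integer linear programming I. \emph{Math. Programming} 9, 1975.
\bibitem{HTM} V. Haarslev, M. Timmann, R. M\"oller. Combining tableaux and algebraic methods for reasoning with qualified number restrictions. \emph{Description Logics}, 2001.
\bibitem{Haase} C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. \emph{CSL-LICS}, 2014.
\bibitem{Hilton} A. J. W. Hilton. Hamiltonian decompositions of complete graphs. \emph{J. Combin. Theory B} 36, 1984.
\bibitem{JS} N. Jones, A. Selman. Turing machines and the spectra of first-order formulas. \emph{J. Symbolic Logic} 39, 1974.
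\bibitem{KT} E. Kopczy\'nski, T. Tan. Regular graphs and the spectra of two-variable logic with counting. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{Linnik} Yu. V. Linnik. On the least prime in an arithmetic progression I, II. \emph{Mat. Sbornik} 15, 1944.
\bibitem{LST} C. Lutz, U. Sattler, L. Tendera. The complexity of finite model reasoning in description logics. \emph{Inform. and Comput.} 199, 2005.
\bibitem{MA} K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. \emph{J. Comput. System Sci.} 16, 1978.
\bibitem{Mat} Yu. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{NW} C. St. J. A. Nash-Williams. Amalgamations of almost regular edge-colourings of simple graphs. \emph{J. Combin. Theory B} 43, 1987.
\bibitem{OK} H. J. Ohlbach, J. Koehler. Modal logics, description logics and arithmetic reasoning. \emph{Artificial Intelligence} 109, 1999.
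\bibitem{PY} C. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. \emph{Inform. and Control} 71, 1986.
\bibitem{PH} I. Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. \emph{J. Logic Comput.} 17, 2007.
\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Tobies} S. Tobies. \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. PhD thesis, RWTH Aachen, 2001.
\end{thebibliography}

\end{document}
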